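\documentclass[12pt,a4paper]{article}

\usepackage[a4paper,textwidth=6.5in,textheight=660pt,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
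\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Minimax Derivative and Score Estimation with Compositional
Structure and Bandwise Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional structure lets deep networks estimate a function of many
variables at the rate of its hardest component, but the optimal rate for the
derivatives of such a function has not been known. We determine this rate up
to constants for compositions of H\"older functions along a directed acyclic
graph. The result covers every derivative order below the smallest smoothness
index, both in regression with a known design and for samples from a Gibbs
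density. The rate can be polynomially slower than that of every component. A
component with $t_i$ arguments behaves as if its dimension were the larger of
$t_i$ and the largest dimension-to-smoothness ratio among the components that
feed into it. The rate can also be polynomially faster than the bound obtained
by smoothing an optimal estimate of the function. An estimator that fits one
sigmoid network to each dyadic frequency band attains the rate up to a
logarithmic factor, without knowing the graph or the smoothness indices.

\vspace{0.5cm}\noindent\textbf{Keywords:}
compositional functions, deep neural networks, derivative estimation,
minimax rates, score estimation
\end{abstract}

\section{Introduction}

Many learning procedures use a fitted function through its derivatives.
Variable screening tests partial derivatives of a regression function,
score-based samplers follow the gradient of a log density, and policy
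improvement follows the gradient of a value function. For a function of $d$
variables with H\"older smoothness $\beta$, the optimal squared $L^2$ risk for
derivatives of order $k$ is $n^{-2(\beta-k)/(2\beta+d)}$
\citep{stone1982}. Neural estimators with high-order derivative penalties were
recently shown to reach this exponent for gradients
\citep{atchade2026,huang2026}. The exponent deteriorates with $d$, however,
and linear smoothers reach it too. The statistical case for deep networks
rests on a different model. Suppose that the target is a composition of
components with $t_i$ arguments and smoothness $\beta_i>1$. Then the function
itself can be estimated at the rate
\begin{equation}
\label{eq:value-rate}
\varepsilon_n^2=\max_i n^{-2\beta_i/(2\beta_i+t_i)},
\end{equation}
whatever the ambient dimension, and deep networks attain this rate up to
logarithms \citep{schmidthieber2020,kohler2021}.

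The problem addressed here is to find the counterpart of
\eqref{eq:value-rate} for derivatives. Existing theory supplies two
candidates,
\begin{equation}
\label{eq:candidates}
\max_i n^{-2(\beta_i-k)/(2\beta_i+t_i)}
\qquad\text{and}\qquad
(\varepsilon_n^2)^{1-k/\bmin},
\end{equation}
where $\bmin=\min_i\beta_i$. The first, the \emph{componentwise rate}, is a
lower bound. It is what the dimensionality reduction principle of
\citet{stone1985} suggests, and it is correct for additive models. The second,
the \emph{interpolation rate}, is an upper bound, obtained by smoothing and
differentiating an optimal estimate of the function. The two differ by a power
of $n$ unless one component is both the roughest and the hardest to estimate.
To our knowledge this gap has remained open, even for a composition of two
functions.

We show that neither candidate is correct in general. A rough component can
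produce a small, rapid oscillation, which matters much more for the derivative
than for the value. The phase of the oscillation is set by the earlier
components, and locating it to within one wavelength is an estimation problem
of its own. If an earlier component has many arguments relative to its
smoothness, this problem dominates. We prove that there is no other
obstruction. The main step bounds the change in one frequency band of a
composition when all its components are perturbed. The bound shows that the
bands need very different numbers of parameters, so we fit a separate network
to each.

\subsection{Contributions}

Write $l\prec i$ if the output of component $l$ reaches component $i$,
directly or through other components. Define
\begin{equation}
\label{eq:exponent}
t_i^\star=\max\Bigl\{t_i,\ \max_{l\prec i}\frac{t_l}{\beta_l}\Bigr\},
\qquad
r_k=\min_i\frac{\beta_i-k}{2\beta_i+t_i^\star}.
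\end{equation}
\begin{enumerate}[leftmargin=2.1em,label=\textbf{(\roman*)}]
\item \textbf{The minimax rate.}
For every integer $1\le k<\bmin$, the minimax squared $L^2$ risk for
derivatives of order $k$ is of order $n^{-2r_k}$. The upper bound holds for
every graph. The lower bound holds when the arguments of each component can
vary independently. There is no logarithmic gap.

\item \textbf{An adaptive neural estimator.}
A single estimator built from sigmoid networks has risk
$O\{(\log n/n)^{2r_k}\}$ for all these $k$ at once, and it attains
\eqref{eq:value-rate} up to logarithms. It uses an upper bound on the
smoothness indices, but not their values and not the graph.

\item \textbf{Score estimation for compositional energies.}
Given samples from a density proportional to $e^f$ with $f$ compositional,
the minimax Fisher divergence for estimating the score is of order
$n^{-2r_1}$. The neural estimator attains it up to a logarithmic factor.
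\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:setup} defines the function classes, the observation models,
the frequency bands, and the networks. Section~\ref{sec:method} constructs the
estimator. Section~\ref{sec:theory} states the stability bound, the minimax
rate, and the guarantees for the neural estimator. Earlier work is discussed
in Appendix~\ref{app:related}, and the remaining appendices contain the
pseudocode and all proofs.

\section{Preliminaries}
\label{sec:setup}

The sample size is $n\ge3$. The norm $\norm\cdot_2$ is the $L^2$ norm for
Lebesgue measure on $[0,1]^d$, and $\norm\cdot_\infty$ is the supremum norm on
the domain of the function. For a multi-index $\alpha$, $D^\alpha$ is the
corresponding partial derivative, and $D$ alone is the Jacobian. We write
$a\lesssim b$ if $a\le Cb$ for a constant that depends only on the fixed
parameters of the model and of the estimator. These include $d$, the graph,
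the smoothness indices, and the radii. Constants never depend on $n$, on the
target function, or on a scale. We write $a\asymp b$ if $a\lesssim b\lesssim
a$. A maximum over the empty set is zero.

\subsection{Composition classes}

\begin{definition}[H\"older norm]
For $\beta>0$, put $\underline\beta=\lceil\beta\rceil-1$. For a function $g$ on
$\bR^t$ or on a cube,
\[
\norm g_{\cH^\beta}
=\max_{|\alpha|\le\underline\beta}\norm{D^\alpha g}_\infty
+\max_{|\alpha|=\underline\beta}\ \sup_{y\ne y'}
\frac{|D^\alpha g(y)-D^\alpha g(y')|}{|y-y'|^{\beta-\underline\beta}}.
\]
\end{definition}

\begin{definition}[Composition class]
A composition graph is a directed acyclic graph with $d$ inputs and nodes
$1,\ldots,q$. Node $i$ has a smoothness index $\beta_i>1$ and an ordered list
of $t_i\ge1$ distinct parents, each of which is an input or an earlier node.
Every node has a directed path to node $q$. We write $l\prec i$ if $l\ne i$
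are nodes and there is a directed path from $l$ to $i$.

Given components $g_i:\bR^{t_i}\to\bR$ and a point $x\in[0,1]^d$, the inputs
take the values $x_1,\ldots,x_d$. Node $i$ takes the value
$z_i(x)=g_i(h_i(x))$, where $h_i(x)\in\bR^{t_i}$ lists the values of its
parents. For $K\ge1$, the composition class is
\[
\cG(K)=\{z_q:\ \norm{g_i}_{\cH^{\beta_i}}\le K\text{ for }i=1,\ldots,q\}.
\]
\end{definition}

We put $\kappa_i=\max_{l\prec i}t_l/\beta_l$, so that
$t_i^\star=\max\{t_i,\kappa_i\}$ in \eqref{eq:exponent}, and
$\bmax=\max_i\beta_i$. By the chain rule, every $f\in\cG(K)$ satisfies
$\norm f_{\cH^{\bmin}}\lesssim1$.

\subsection{Observation models}

We consider two ways of observing $f\in\cG(K)$.
\begin{itemize}[leftmargin=2.6em]
\item[(R)] \emph{Regression.} The data are independent pairs $(X_s,Y_s)$,
$s=1,\ldots,n$, with $Y_s=f(X_s)+\xi_s$. The noise $\xi_s$ is standard normal
and independent of $X_s$. The design density $p_X$ on $[0,1]^d$ is known and
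is bounded away from zero and infinity.
\item[(G)] \emph{Gibbs samples.} The data are independent draws
$X_1,\ldots,X_n$ from the density $p_f=e^f/\int e^f$ on $[0,1]^d$. Here
$\nabla f$ is the score of $p_f$.
\end{itemize}
In either model, the minimax risk for derivatives of order $k\ge1$ is
\[
\cR_n(k)=\inf_{\widehat D}\ \sup_{f\in\cG(K)}\
\bE\sum_{|\alpha|=k}\norm{\widehat D_\alpha-D^\alpha f}_2^2,
\]
where the infimum is over all estimators. The following notion lets us treat
the two models together.

\begin{definition}[Weighted sample]
Independent copies $(X_s,W_s)$, $s=1,\ldots,n$, of a pair
$(X,W)\in[0,1]^d\times\bR$ form a weighted sample for $u$ with constant $V$
if, for all bounded measurable $v$ and all integers $p\ge2$,
\begin{equation}
\label{eq:weighted}
\bE\{Wv(X)\}=\int uv,
\qquad
\bE|Wv(X)|^p\le\frac{p!}2V^p\norm v_\infty^{p-2}\norm v_2^2 .
\end{equation}
\end{definition}

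In model (R), $W=Y/p_X(X)$ gives a weighted sample for $u=f$, because $p_X$ is
bounded below and $\bE(|Y|^p\mid X)\le p!\,C^p$. In model (G), $W=1$ gives a
weighted sample for $u=p_f$, because $p_f\le e^{2K}$. Replacing $g_q$ by
$e^{g_q}/\int e^f$ shows that $p_f\in\cG(K_1)$, with the same graph and a
radius $K_1$ that does not depend on $f$.

\subsection{Dyadic frequency bands}

Fix an integer $m>\bmax$. Let $\cV_j$ consist of the functions on $[0,1]^d$
that are polynomials of total degree less than $m$ on each dyadic cube of side
$2^{-j}$. Derivatives of these functions are taken cube by cube. Let $\Pi_j$
be the orthogonal projection onto $\cV_j$, and put
\[
\Delta_0=\Pi_0,\qquad \Delta_j=\Pi_j-\Pi_{j-1}\quad(j\ge1).
\]
The spaces $\cV_j$ are nested, so the $\Delta_j$ are orthogonal projections
with mutually orthogonal ranges. We call $\Delta_ju$ the $j$th band of $u$.
Rescaling each cube and using the equivalence of norms on polynomials gives
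\begin{equation}
\label{eq:band-basic}
\begin{gathered}
\norm{\Pi_jv}_\infty\lesssim\norm v_\infty,\qquad
\norm{\Delta_jv}_\infty\le C_\Delta\norm v_\infty,\\
\norm{D^\alpha v}_p\lesssim2^{j|\alpha|}\norm v_p
\qquad(v\in\cV_j,\ p\in\{2,\infty\}),
\end{gathered}
\end{equation}
where $C_\Delta$ depends only on $d$ and $m$. Since $\Pi_j$ acts cube by cube
and reproduces polynomials of degree less than $m$, Taylor's formula also
gives
\begin{equation}
\label{eq:jackson}
\norm{\Delta_jv}_\infty\lesssim2^{-jm}\max_{|\alpha|=m}\norm{D^\alpha v}_\infty
\qquad(v\in C^m,\ j\ge1).
\end{equation}

\subsection{Sigmoid networks and code lengths}

\begin{definition}[Sigmoid network]
A sigmoid network is a finite feed-forward circuit with inputs
$x_1,\ldots,x_d$. Each unit forms an affine combination of some inputs and
earlier units, and then applies either $y\mapsto(1+e^{-y})^{-1}$ or the
identity. The last unit is the output. The size is the total number of units
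and edges, and the depth is the length of the longest path.
\end{definition}

A network whose parameters are dyadic rationals is described by a finite list
of integers. The list gives the numbers of units and edges, the unit types,
the endpoints of the edges, and the sign, numerator, and exponent of each
parameter. We write each integer $a\ge0$ in a self-delimiting binary code of
length $O\{\log(a+2)\}$. This gives a prefix-free code for networks, whose
length we denote by $\operatorname{bits}(\phi)$. Kraft's inequality gives
$\sum_\phi2^{-\operatorname{bits}(\phi)}\le1$.

\section{Methodology}
\label{sec:method}

The method estimates each band of $u$ separately, adds the estimates, and
differentiates the sum. Differentiating $k$ times multiplies the error in band
$j$ by about $2^{jk}$. A fine band must therefore be estimated more accurately
than a coarse one, and this limits the number of parameters that can be spent
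on it. A complexity penalty chooses that number for each band.

\subsection{Bandwise penalized least squares}

Fix a bound $B$. A \emph{dictionary} is a countable family $\cD$ of functions
bounded by $B$ that contains a distinguished zero element, together with
weights $\cL(\phi)\ge0$ such that
\begin{equation}
\label{eq:kraft}
\cL(0)=0,\qquad \Sigma:=\sum_{\phi\in\cD\setminus\{0\}}e^{-\cL(\phi)}\le1.
\end{equation}
For a weighted sample, the empirical risk in band $j$ is
\[
\widehat R_j(\phi)=\norm{\Delta_j\phi}_2^2
-\frac2n\sum_{s=1}^nW_s\,(\Delta_j\phi)(X_s).
\]
By \eqref{eq:weighted}, its mean is
$\norm{\Delta_j(\phi-u)}_2^2-\norm{\Delta_ju}_2^2$. Thus a candidate is not
charged for its errors in other bands. Fix a constant
$A\ge8V^2+4VC_\Delta B$ and define
\begin{equation}
\label{eq:band-fit}
\widehat\phi_j\in\argmin_{\phi\in\cD}
\Bigl\{\widehat R_j(\phi)+\frac{A\,\cL(\phi)}n\Bigr\},
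\qquad
\widehat u=\sum_{j=0}^J\Delta_j\widehat\phi_j .
\end{equation}
A minimizer exists because $\widehat R_j$ is bounded on $\cD$ and each
sublevel set of $\cL$ is finite. Ties are broken by a fixed enumeration. The
estimate of $D^\alpha u$ is $D^\alpha\widehat u$.

\subsection{The neural estimator}
\label{sec:neural}

The neural dictionary consists of the zero element and all sigmoid networks
with dyadic rational parameters, with outputs clipped to $[-B,B]$. We take
\begin{equation}
\label{eq:neural-weights}
\cL(\phi)=(\log2)\operatorname{bits}(\phi)+2m\log n\quad(\phi\ne0),
\qquad J=\lceil\log_2n\rceil.
\end{equation}
Then $\Sigma\le n^{-2m}$. The term $2m\log n$ acts as a threshold: it keeps
bands with negligible signal from contributing noise. The estimator depends on
$d$, $m$, $B$, and $A$, and on no other feature of the model.

\section{Theory}
\label{sec:theory}

For $u\in\cG(K)$ and $|\alpha|\le k<\bmin$, Lemmas~\ref{lem:reconstruction}
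and~\ref{lem:oracle} and Minkowski's inequality give
\begin{equation}
\label{eq:overview}
\begin{aligned}
\bigl(\bE\norm{D^\alpha\widehat u-D^\alpha u}_2^2\bigr)^{1/2}
\lesssim{}&\sum_{j=0}^J2^{jk}\inf_{\phi\in\cD}
\Bigl\{\underbrace{\norm{\Delta_j(\phi-u)}_2}_{\text{approximation}}
+\underbrace{\sqrt{(\cL(\phi)+\Sigma)/n}}_{\text{estimation}}\Bigr\}\\
&+\underbrace{2^{-J(\bmin-k)}}_{\text{truncation}}.
\end{aligned}
\end{equation}
The same bound holds if each band has its own dictionary.
Section~\ref{sec:stability} controls the approximation term.
Section~\ref{sec:minimax} gives the resulting minimax rate, and
Section~\ref{sec:adaptive} treats the neural estimator.

\subsection{Stability of a composition within one band}
\label{sec:stability}

If every component is changed by at most $\eta$, then every band of the
composition changes by $O(\eta)$. This bound leads only to the interpolation
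rate. Fine bands are much less sensitive, provided that the new components
also have bounded H\"older norms.

\begin{theorem}[Bandwise stability]
\label{thm:stability}
Let $f\in\cG(K)$ have components $g_i$, and put $I=[-K-2,K+2]$. Let
$\widetilde g_i:I^{t_i}\to\bR$ satisfy
\[
\norm{\widetilde g_i}_{\cH^{\beta_i}}\le K',\qquad
\sup_{I^{t_i}}|g_i-\widetilde g_i|\le\eta_i,\qquad 0<\eta_i\le1,
\]
and let $\widetilde f$ be their composition. Define
\[
\zeta_i=\max_{l\prec i}\eta_l,\qquad
\omega=\max_i\bigl\{\eta_i^{1-1/\beta_i}+\zeta_i^{\min\{1,\beta_i-1\}}\bigr\}.
\]
Then, for every $j\ge0$ and $\lambda=2^{-j}$,
\begin{equation}
\label{eq:stability}
\norm{\Delta_j(f-\widetilde f)}_\infty
\lesssim\sum_{i=1}^q\min\Bigl\{\lambda^{\beta_i},\
\lambda\,\eta_i^{1-1/\beta_i}
+\lambda^{\beta_i-1}\zeta_i
+\lambda^{\beta_i}\omega\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}
At scale $\lambda$, node $i$ contributes an oscillation of size at most
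$\lambda^{\beta_i}$. The three terms in \eqref{eq:stability} are the errors in
its shape, its phase, and its amplitude. The shape depends on $g_i$ alone. The
phase depends on the ancestors of $i$, and its error improves on the trivial
bound only when $\zeta_i<\lambda$. Describing the ancestors to that accuracy
takes about $\lambda^{-\kappa_i}$ bits, whereas describing the shape takes
about $\lambda^{-t_i}$. The larger count is $\lambda^{-t_i^\star}$. The
amplitude term turns out not to affect the rate.
\end{remark}

\subsection{The minimax rate}
\label{sec:minimax}

A lower bound needs a condition that prevents a component from being confined
to a lower-dimensional set. Call node $l$ \emph{free} if there are $t_l$
vertex-disjoint directed paths from inputs to the parents of $l$. Paths of
length zero are allowed.

\begin{assumption}
\label{ass:free}
Every node is free, and $K\ge K_0$, where $K_0$ is the constant of
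Lemma~\ref{lem:lower}. It depends only on the indices $(t_i,\beta_i)$.
\end{assumption}

\begin{theorem}[Minimax rate]
\label{thm:minimax}
Let $k$ be an integer with $1\le k<\bmin$. In both models (R) and (G), and for
every composition graph, $\cR_n(k)\lesssim n^{-2r_k}$. Under
Assumption~\ref{ass:free},
\[
\cR_n(k)\asymp n^{-2r_k}=\max_i n^{-2(\beta_i-k)/(2\beta_i+t_i^\star)}.
\]
\end{theorem}

\begin{remark}
\label{rem:example}
Consider $f=g\circ h$, where $h$ has $20$ arguments and smoothness $10$, and
$g$ is univariate with smoothness $2$. The rates for the squared gradient
error are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Ignoring structure & Interpolation & Minimax & Componentwise\\
\midrule
$n^{-1/12}$ & $n^{-1/4}$ & $n^{-1/3}$ & $n^{-2/5}$\\
\bottomrule
\end{tabular}
\end{center}
Now reverse the order and take $f=h(g_1(x_1),\ldots,g_{20}(x_{20}))$, with
each $g_a$ of smoothness $2$. The rate \eqref{eq:value-rate} for the function
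is $n^{-1/2}$ in both models, but the minimax gradient rate improves to
$n^{-2/5}$. Hence the order of the components matters for derivatives even
when it does not matter for values.
\end{remark}

\begin{remark}
We have $r_k=\min_i(1-k/\beta_i)/(2+t_i^\star/\beta_i)$, and
$\kappa_i/\beta_i<\max_lt_l/\beta_l$ for every $i$. It follows that
$n^{-2r_0}=\varepsilon_n^2$, so \eqref{eq:exponent} recovers the known rate at
$k=0$. It also follows that, for $k\ge1$, the interpolation rate equals
$n^{-2r_k}$ exactly when some node both minimizes $\beta_i$ and maximizes
$t_i/\beta_i$. The componentwise rate equals $n^{-2r_k}$ if $t_i\le\beta_i$
for all $i$, or if $\beta_l\le\beta_i$ whenever $l\prec i$. In particular, it
is correct when all components have the same smoothness.
\end{remark}

The layered model of \citet{schmidthieber2020} has an unknown wiring. It has
layers $0,\ldots,L$, and layer $i$ maps $d_i$ values to $d_{i+1}$ values, with
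$d_0=d$ and $d_{L+1}=1$. Each node of layer $i$ has smoothness $\beta_i$ and
reads $t_i$ of the $d_i$ incoming values.

\begin{corollary}[Layered model]
\label{cor:layered}
Suppose that $t_i\le\min\{d_0,\ldots,d_i\}$ and $\beta_i>k\ge1$ for every
layer, and that $K$ is sufficiently large. In both models, the minimax risk
over the union of the classes $\cG(K)$ for all wirings is of order
\[
\max_{0\le i\le L}n^{-2(\beta_i-k)/(2\beta_i+t_i^\star)},\qquad
t_i^\star=\max\Bigl\{t_i,\frac{t_0}{\beta_0},\ldots,
\frac{t_{i-1}}{\beta_{i-1}}\Bigr\}.
\]
\end{corollary}

\subsection{Adaptive neural estimation}
\label{sec:adaptive}

The upper bound in Theorem~\ref{thm:minimax} uses dictionaries tailored to the
class. The neural dictionary serves all classes at once, at a logarithmic
cost.

\begin{theorem}[Adaptive bound]
\label{thm:neural}
Let $\widehat u$ be the neural estimator of Section~\ref{sec:neural}. Consider
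any composition graph with $\bmax<m$, any $u\in\cG(K)$ with
$\norm u_\infty\le B-1$, and any weighted sample for $u$ with constant $V$.
For every integer $1\le k<\bmin$,
\[
\bE\sum_{|\alpha|\le k}\norm{D^\alpha\widehat u-D^\alpha u}_2^2
\lesssim\Bigl(\frac{\log n}n\Bigr)^{2r_k}.
\]
In addition, $\bE\norm{\widehat u-u}_2^2\lesssim(\log n)(\log n/n)^{2r_0}$.
\end{theorem}

In model (R) the theorem applies directly with $u=f$. The next two
corollaries cover scores and structured unknown designs.

\begin{corollary}[Score estimation]
\label{cor:score}
In model (G), let $\widehat u$ be the neural estimator with $W_s=1$ and
$B\ge e^{2K}+1$. Then $\widehat s=\nabla\widehat u/\max\{\widehat u,e^{-2K}\}$
satisfies
\[
\sup_{f\in\cG(K)}\bE\int|\widehat s-\nabla\log p_f|^2\,p_f
\lesssim\Bigl(\frac{\log n}n\Bigr)^{2r_1}.
\]
Under Assumption~\ref{ass:free}, the minimax value of this risk is of order
$n^{-2r_1}$.
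\end{corollary}

\begin{corollary}[Unknown compositional design]
\label{cor:design}
In the regression model, suppose that $p_X$ is unknown, is bounded below by a
known $p_0>0$, and belongs to a second composition class of radius $K$ with
gradient exponent $r_1'$. If $m$ is sufficiently large, two runs of the neural
estimator yield an estimate of $\nabla f$ with squared $L^2$ risk
$O\{(\log n/n)^{2\min\{r_1,r_1'\}}\}$.
\end{corollary}

\begin{remark}
These rates cannot be deduced from a bound on the value error and membership
in the class. For large $K$, the class contains both $0$ and
$\lambda^{\bmin}\sin(x_a/\lambda)$ for a suitable input $a$. Their values
differ by about $\epsilon=\lambda^{\bmin}$, and their $k$th derivatives differ
by about $\epsilon^{1-k/\bmin}$. The interpolation inequality is therefore
sharp on the class. The improvement comes from testing for such an oscillation
within its own band, where there are far fewer alternatives.
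\end{remark}

\section{Conclusion}

The minimax rate for derivatives of a compositional function is governed by
the effective dimensions $t_i^\star$, which account for the cost of locating
the phase of each component. The same rate governs score estimation for
compositional energies, and bandwise neural fits attain it adaptively up to a
logarithmic factor. The results are statistical: the estimator requires global
minimization, and the constants depend on the ambient dimension. The
regression results need a design density that is known or is itself
compositional. We have not determined the rate for an arbitrary unknown
design, or whether a single network fitted by least squares can attain
$n^{-2r_k}$.

\section*{Appendix}

Appendix~\ref{app:related} reviews earlier work, and
Appendix~\ref{app:algorithm} lists the steps of the neural estimator.
Appendix~\ref{app:stability} proves Theorem~\ref{thm:stability}.
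Appendix~\ref{app:minimax} proves the upper and lower bounds of
Section~\ref{sec:minimax}, and Appendix~\ref{app:neural} proves the results of
Section~\ref{sec:adaptive}. Appendix~\ref{app:auxiliary} states the four
results that we quote from the literature.

\appendix

\section{Related work}
\label{app:related}

\paragraph{Compositional models.}
\citet{stone1985} showed that additive regression functions and their
derivatives can be estimated at univariate rates. \citet{horowitz2007} treated
nested models with unknown link functions, and \citet{baraud2014} treated
general composite functions by model selection. Compositions along a graph
were proposed as a model for deep learning by \citet{poggio2017}. Risk bounds
for deep networks under composition assumptions are due to \citet{bauer2019},
\citet{schmidthieber2020}, and \citet{kohler2021}, and for densities to
\citet{bos2024}. These bounds concern the function itself.
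\citet{juditsky2009} is the closest precedent for an interaction between
components. They estimate a composition of two functions in the supremum norm
and find exponents that mix the two smoothness indices. Their loss involves no
derivatives, and their exponents differ from \eqref{eq:exponent}.

\paragraph{Neural derivative and score estimation.}
\citet{ding2025} analyze deep regression with a gradient penalty.
\citet{atchade2026} use a higher-order Sobolev penalty to obtain optimal rates
for a function and its derivatives. \citet{huang2026} obtain the optimal
exponent for action gradients of value functions, using a high-order penalty
and an interpolation inequality. \citet{bonis2026} obtain optimal score rates
under derivative constraints. The rates just cited are for smoothness classes
without compositional structure. \citet{fan2024} estimate partial derivatives
by smoothing a fitted deep network, which is the route behind the second rate
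in \eqref{eq:candidates}. Our proof of Theorem~\ref{thm:neural} uses the
simultaneous sigmoid approximation lemma of \citet{huang2026}, stated as
Lemma~\ref{lem:aux-sigmoid}. Related approximation results appear in
\citet{deryck2021}. Table~\ref{tab:comparison} lists the closest rates.

\paragraph{Multiscale and model-selection techniques.}
The bands are the multiwavelet spaces of \citet{alpert1993}. Tuning an
estimator separately at each resolution is standard for wavelet methods
\citep{donoho1995}, and \citet{cai2020} fit separate networks to frequency
bands to speed up training. Code-length penalties go back to
\citet{barron1991}, and Lemma~\ref{lem:oracle} is an oracle inequality of the
usual kind \citep{barron1999}. Telescoping a composition over mollification
scales is the device behind paralinearization \citep{bony1981,meyer1981}. The
new steps are the perturbation bound \eqref{eq:stability}, its use to bound
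the complexity of each band, and the matching phase construction in
Lemma~\ref{lem:lower}.

\begin{table}[ht]
\centering
\caption{Exponents $r$ in squared risk bounds $n^{-2r}$, ignoring logarithms.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}Xlll@{}}
\toprule
Work & Class & Target & Exponent\\
\midrule
\citet{stone1982} & H\"older & Derivatives & $(\beta-k)/(2\beta+d)$\\
\citet{huang2026} & H\"older & Action gradient & $(\beta-1)/(2\beta+d)$\\
\citet{stone1985} & Additive & Derivatives & $(\beta-k)/(2\beta+1)$\\
\citet{schmidthieber2020} & Compositional & Value
 & $\min_i\beta_i/(2\beta_i+t_i)$\\
This paper & Compositional & Derivatives, score
 & $\min_i(\beta_i-k)/(2\beta_i+t_i^\star)$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Bandwise neural algorithm}
\label{app:algorithm}

\begin{algorithm}[H]
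\caption{Derivative estimation with one network per band}
\begin{algorithmic}[1]
\Require Weighted sample $(X_s,W_s)_{s\le n}$; order $m$; bound $B$; penalty
constant $A$.
\Ensure Estimates of $u$ and its derivatives.
\For{$j=0,1,\ldots,\lceil\log_2n\rceil$}
\State Minimize $\widehat R_j(\phi)+A\cL(\phi)/n$ over the neural dictionary,
with $\cL$ as in \eqref{eq:neural-weights}.
\State Keep the band $\Delta_j\widehat\phi_j$ of the minimizer.
\EndFor
\State Return $\widehat u=\sum_j\Delta_j\widehat\phi_j$ and its piecewise
derivatives.
\end{algorithmic}
\end{algorithm}

\section{Proofs for Bandwise Stability}
\label{app:stability}

Throughout this appendix, $0<\mu\le1$. For a smooth scalar, vector, or matrix
function $v$ on a Euclidean space, we write
\[
v=O_\mu(a)\quad\text{if}\quad
\norm{D^\alpha v}_\infty\le C_\alpha\,a\,\mu^{-|\alpha|}
\ \text{ for every multi-index }\alpha .
\]
The constants $C_\alpha$ depend only on $\alpha$ and the fixed parameters.
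They do not depend on $\mu$, $a$, or the $\eta_i$.

\begin{lemma}
\label{lem:calculus}
Suppose that $Dh=O_\mu(1)$, $D\widetilde h=O_\mu(1)$, and
$h-\widetilde h=O_\mu(\zeta)$.
\begin{enumerate}[label=(\alph*)]
\item If $v=O_\mu(a)$ and $v'=O_\mu(a')$, then $vv'=O_\mu(aa')$ and
$Dv=O_\mu(a/\mu)$.
\item If $v=O_\mu(a)$, then $v\circ h=O_\mu(a)$.
\item If $Dv=O_\mu(a)$, then $v\circ h-v\circ\widetilde h=O_\mu(a\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Leibniz rule and the definition. For (b), put
$\bar v(y)=v(\mu y)$ and $\bar h(x)=h(\mu x)/\mu$. The function $\bar v$ and
all its derivatives are $O(a)$, and all derivatives of $\bar h$ of positive
order are $O(1)$. By the chain rule, $\bar v\circ\bar h=(v\circ h)(\mu\,\cdot)$
and all its derivatives are $O(a)$. For (c), apply (a) and (b) to
\[
v\circ h-v\circ\widetilde h
=\int_0^1(Dv)\circ\{sh+(1-s)\widetilde h\}\dd s\;(h-\widetilde h).\qedhere
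\]
\end{proof}

In each dimension $t$, fix $\Phi\in C_c^\infty(\bR^t)$ with $\int\Phi=1$ and
$\int y^\alpha\Phi(y)\dd y=0$ for $1\le|\alpha|\le m$. For a kernel $\Psi$,
write $\Psi_\mu=\mu^{-t}\Psi(\cdot/\mu)$. For a function $g$ on $\bR^t$, define
\[
g_\mu=g*\Phi_\mu,\qquad
w_\mu=\mu\,\partial_\mu g_\mu=g*\dot\Phi_\mu,\qquad
\dot\Phi(y)=-\operatorname{div}\{y\Phi(y)\}.
\]
Integration by parts gives
$\int y^\alpha\dot\Phi=|\alpha|\int y^\alpha\Phi=0$ for $0\le|\alpha|\le m$.
Hence $\dot\Phi$ and all its derivatives annihilate polynomials of degree at
most $m$. Taylor's formula also gives
\begin{equation}
\label{eq:mollify}
\norm{g-g_\mu}_\infty\lesssim\mu^\gamma\norm g_{\cH^\gamma}
\qquad(0<\gamma\le m).
\end{equation}

\begin{lemma}
\label{lem:component}
Let $1<\beta<m$ and $\tau=\min\{1,\beta-1\}$. Let $g$ and $\widetilde g$ be
functions on $\bR^t$ with $\cH^\beta$ norms $O(1)$ and
$\norm{g-\widetilde g}_\infty\le\eta$, where $0<\eta\le1$. Then:
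\begin{enumerate}[label=(\roman*)]
\item $Dg_\mu=O_\mu(1)$ and $w_\mu=O_\mu(\mu^\beta)$;
\item $g_\mu-\widetilde g_\mu=O_\mu(\eta)$,
$Dg_\mu-D\widetilde g_\mu=O_\mu(\eta^{1-1/\beta})$, and
$w_\mu-\widetilde w_\mu=O_\mu(\mu\,\eta^{1-1/\beta})$;
\item for $h$ and $\widetilde h$ as in Lemma~\ref{lem:calculus},
$(Dg_\mu)\circ h-(Dg_\mu)\circ\widetilde h=O_\mu(\zeta^\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use
$D^\alpha(v*\Psi_\mu)=\mu^{-|\alpha|}\,v*(D^\alpha\Psi)_\mu$. In particular,
$v*\Phi_\mu=O_\mu(\norm v_\infty)$ for bounded $v$.

(i) The first claim follows with $v=Dg$. For the second, subtract from $g$ its
Taylor polynomial of degree $\underline\beta$ at the point of evaluation. The
kernel $(D^\alpha\dot\Phi)_\mu$ annihilates this polynomial, and the remainder
is $O(\mu^\beta)$ on the support of the kernel.

(ii) Put $e=g-\widetilde g$ and $\rho=\eta^{1/\beta}$. Applying
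\eqref{eq:mollify} to $De$ with $\gamma=\beta-1$ gives
\[
\norm{De}_\infty\le\norm{De_\rho}_\infty+\norm{De-De_\rho}_\infty
\lesssim\eta/\rho+\rho^{\beta-1}\lesssim\eta^{1-1/\beta}.
\]
The first two claims follow with $v=e$ and $v=De$. Every $D^\alpha\dot\Phi$
has integral zero, so $e*\dot\Phi_\mu=O_\mu(\mu\norm{De}_\infty)$. This is the
third claim.

(iii) The function $Dg$ is $\tau$-H\"older with constant $O(1)$, and so is
$Dg_\mu$. Derivatives of $\Phi$ of positive order have integral zero, so
$D^2g_\mu=O_\mu(\mu^{\tau-1})$. If $\zeta\le\mu$, then
Lemma~\ref{lem:calculus}(c) bounds the difference by
$O_\mu(\mu^{\tau-1}\zeta)$, and $\mu^{\tau-1}\zeta\le\zeta^\tau$. Suppose now
that $\zeta>\mu$. The H\"older condition bounds the supremum norm of the
difference by $O(\zeta^\tau)$. By Lemma~\ref{lem:calculus}(a,b), the Jacobian
of each of the two terms is $O_\mu(\mu^{\tau-1})$, and
$\mu^{\tau-1}\le\zeta^\tau/\mu$. This bounds all derivatives of positive
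order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
On $[0,1]^d$, all input and node values of both compositions lie in
$[-K-1,K+1]$. Multiply $g_i$ and $\widetilde g_i$ by a fixed smooth cutoff with
values in $[0,1]$ that equals one on $[-K-1,K+1]^{t_i}$ and is supported in
the interior of $I^{t_i}$. This changes neither composition on $[0,1]^d$. We
may therefore assume that $g_i$ and $\widetilde g_i$ are defined on
$\bR^{t_i}$, have H\"older norms $O(1)$, and differ by at most $\eta_i$
everywhere.

\paragraph{Step 1: the mollified compositions.}
Replace every $g_i$ by $g_{i,\mu}$. Let $h_{i,\mu}$ and
$z_{i,\mu}=g_{i,\mu}\circ h_{i,\mu}$ be the resulting parent vector and node
value, regarded as functions on $\bR^d$. Tildes denote the same objects for
the perturbed components. We claim that
\begin{equation}
\label{eq:forward}
\begin{gathered}
Dh_{i,\mu},\ D\widetilde h_{i,\mu},\ Dz_{i,\mu},\ D\widetilde z_{i,\mu}
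=O_\mu(1),\\
h_{i,\mu}-\widetilde h_{i,\mu}=O_\mu(\zeta_i),\qquad
z_{i,\mu}-\widetilde z_{i,\mu}=O_\mu(\eta_i+\zeta_i).
\end{gathered}
\end{equation}
We use induction on $i$. Each coordinate of $h_{i,\mu}$ is an input or is
$z_{l,\mu}$ for a parent $l$, and in the second case
$\eta_l+\zeta_l\le2\zeta_i$. This gives the claims about $h_{i,\mu}$ and
$\widetilde h_{i,\mu}$. The remaining claims follow from
Lemmas~\ref{lem:calculus} and~\ref{lem:component}, applied to
$Dz_{i,\mu}=\{(Dg_{i,\mu})\circ h_{i,\mu}\}Dh_{i,\mu}$ and to
\[
z_{i,\mu}-\widetilde z_{i,\mu}
=(g_{i,\mu}-\widetilde g_{i,\mu})\circ h_{i,\mu}
+(\widetilde g_{i,\mu}\circ h_{i,\mu}
-\widetilde g_{i,\mu}\circ\widetilde h_{i,\mu}).
\]

\paragraph{Step 2: decomposition by node and scale.}
To the edge entering the $a$th argument of node $l$, attach the factor
$(\partial_ag_{l,\mu})\circ h_{l,\mu}$. Let $S_{i,\mu}$ be the sum, over all
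directed paths from $i$ to $q$, of the product of the factors along the path.
In particular, $S_{q,\mu}=1$. The chain rule in the variable $\mu$ gives
\[
\mu\,\partial_\mu z_{q,\mu}=\sum_{i=1}^qU_{i,\mu},\qquad
U_{i,\mu}:=S_{i,\mu}\cdot(w_{i,\mu}\circ h_{i,\mu}).
\]
Every edge factor is $O_\mu(1)$. Hence $S_{i,\mu}=O_\mu(1)$ and
$U_{i,\mu}=O_\mu(\mu^{\beta_i})$. As $\mu\downarrow0$, $z_{q,\mu}\to f$
uniformly on $[0,1]^d$, by \eqref{eq:mollify} and the Lipschitz continuity of
the components. Therefore
\begin{equation}
\label{eq:decomposition}
f=z_{q,1}-\sum_{i=1}^q\int_0^1U_{i,\mu}\,\frac{\dd\mu}\mu,
\end{equation}
and the integrals converge absolutely in the supremum norm. The same identity
holds for $\widetilde f$.

\paragraph{Step 3: shape, phase, and amplitude.}
Consider an edge entering node $l$. By \eqref{eq:forward},
Lemma~\ref{lem:calculus}(b), and Lemma~\ref{lem:component}(ii,iii), its factors
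in the two compositions differ by
\[
O_\mu\bigl(\eta_l^{1-1/\beta_l}+\zeta_l^{\min\{1,\beta_l-1\}}\bigr)
=O_\mu(\omega).
\]
Changing one factor at a time gives
$S_{i,\mu}-\widetilde S_{i,\mu}=O_\mu(\omega)$. Dropping the subscripts
$(i,\mu)$, write
\[
U-\widetilde U
=S\cdot\{(w-\widetilde w)\circ h\}
+S\cdot(\widetilde w\circ h-\widetilde w\circ\widetilde h)
+(S-\widetilde S)\cdot(\widetilde w\circ\widetilde h).
\]
The first term is $O_\mu(\mu\eta_i^{1-1/\beta_i})$ by
Lemma~\ref{lem:component}(ii). The second is $O_\mu(\mu^{\beta_i-1}\zeta_i)$ by
Lemma~\ref{lem:calculus}(c), since $D\widetilde w=O_\mu(\mu^{\beta_i-1})$. The
third is $O_\mu(\mu^{\beta_i}\omega)$. Together with Step 2, this gives two
bounds:
\begin{equation}
\label{eq:atom}
\begin{aligned}
U_{i,\mu}-\widetilde U_{i,\mu}&=O_\mu(\mu^{\beta_i}),\\
U_{i,\mu}-\widetilde U_{i,\mu}
&=O_\mu\bigl(\mu\,\eta_i^{1-1/\beta_i}+\mu^{\beta_i-1}\zeta_i
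+\mu^{\beta_i}\omega\bigr).
\end{aligned}
\end{equation}

\paragraph{Step 4: projection onto one band.}
If $v=O_\mu(a)$, then \eqref{eq:band-basic} and \eqref{eq:jackson} give
\[
\norm{\Delta_jv}_\infty\lesssim a\min\{1,(\lambda/\mu)^m\}.
\]
For $j=0$ the minimum equals one, so \eqref{eq:jackson} is not needed. For
every fixed $0<\gamma<m$,
\[
\int_0^1\mu^\gamma\min\{1,(\lambda/\mu)^m\}\,\frac{\dd\mu}\mu
\le\Bigl(\frac1\gamma+\frac1{m-\gamma}\Bigr)\lambda^\gamma .
\]
The exponents $1$, $\beta_i-1$, and $\beta_i$ all lie in $(0,m)$. Apply
$\Delta_j$ to the difference of the two identities \eqref{eq:decomposition}.
Using each bound in \eqref{eq:atom} in turn shows that the $i$th integral is
at most a constant times the $i$th summand of \eqref{eq:stability}. Finally,
\eqref{eq:forward} with $\mu=1$ gives
$\norm{\Delta_j(z_{q,1}-\widetilde z_{q,1})}_\infty\lesssim
\lambda^m\max_i\eta_i$. Since $\max_i\eta_i\le\min\{1,\omega\}$, this term is
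dominated by any one of the summands.
\end{proof}

\section{Proofs for the Minimax Rate}
\label{app:minimax}

\subsection{Reconstruction and bandwise risk}

\begin{lemma}
\label{lem:reconstruction}
Let $u\in\cG(K)$. Then $\norm{\Delta_ju}_\infty\lesssim2^{-j\bmin}$ for all
$j\ge0$. If $v_j\in\cV_j$ for $0\le j\le J$ and $|\alpha|\le k<\bmin$, then
\[
\Bigl\lVert D^\alpha\sum_{j=0}^Jv_j-D^\alpha u\Bigr\rVert_2
\lesssim\sum_{j=0}^J2^{jk}\norm{v_j-\Delta_ju}_2+2^{-J(\bmin-k)}.
\]
\end{lemma}

\begin{proof}
On a dyadic cube of side $2^{-j}$, let $P$ be the Taylor polynomial of $u$ of
degree $\lceil\bmin\rceil-1$ at the center. On that cube,
$|D^\alpha(u-P)|\lesssim2^{-j(\bmin-|\alpha|)}$ for $|\alpha|<\bmin$, and
$\Pi_ju-u=\Pi_j(u-P)-(u-P)$. The bounds \eqref{eq:band-basic} hold on each
cube, so
\[
\norm{D^\alpha\Pi_ju-D^\alpha u}_\infty\lesssim2^{-j(\bmin-|\alpha|)}.
\]
Taking $\alpha=0$ proves the first claim. For the second, write
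$\sum_jv_j-u=\sum_j(v_j-\Delta_ju)+(\Pi_Ju-u)$ and apply
\eqref{eq:band-basic} to $v_j-\Delta_ju\in\cV_j$.
\end{proof}

\begin{lemma}
\label{lem:oracle}
For a weighted sample for $u$ and any dictionary, the fit
\eqref{eq:band-fit} satisfies
\[
\bE\norm{\Delta_j(\widehat\phi_j-u)}_2^2
\le\inf_{\phi\in\cD}\Bigl\{3\norm{\Delta_j(\phi-u)}_2^2
+\frac{4A\{\cL(\phi)+\Sigma\}}n\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $R(\phi)=\norm{\Delta_j(\phi-u)}_2^2$ and
$Z(v)=n^{-1}\sum_sW_sv(X_s)-\int uv$. Since $\Delta_j$ is an orthogonal
projection,
\begin{equation}
\label{eq:risk-identity}
\widehat R_j(\phi)=R(\phi)-\norm{\Delta_ju}_2^2-2Z(\Delta_j\phi).
\end{equation}
Fix $\phi_0\in\cD$ and put $v_\phi=\Delta_j(\phi-\phi_0)$, so that
$\norm{v_\phi}_\infty\le2C_\Delta B$. By \eqref{eq:weighted} and
Lemma~\ref{lem:aux-bernstein}, for each $y>0$, with probability at least
$1-e^{-y}$,
\[
2Z(v_\phi)\le2V\norm{v_\phi}_2\sqrt{\frac{2y}n}+\frac{4VC_\Delta By}n
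\le\frac14\norm{v_\phi}_2^2+\frac{Ay}n
\le\frac{R(\phi)+R(\phi_0)}2+\frac{Ay}n .
\]
For $x>0$, use this with $y=\cL(\phi)+\cL(\phi_0)+x$ for every $\phi\ne\phi_0$.
For $\phi=\phi_0$ the inequality is trivial. The total failure probability is
at most
\[
e^{-x}e^{-\cL(\phi_0)}\sum_{\phi\ne\phi_0}e^{-\cL(\phi)}\le2\Sigma e^{-x}.
\]
Indeed, if $\phi_0=0$, the sum equals $\Sigma$. Otherwise
$e^{-\cL(\phi_0)}\le\Sigma$ and the sum is at most two. Outside the failure
event, \eqref{eq:band-fit} and \eqref{eq:risk-identity} give
\[
R(\widehat\phi_j)+\frac{A\cL(\widehat\phi_j)}n
\le R(\phi_0)+\frac{A\cL(\phi_0)}n
+\frac{R(\widehat\phi_j)+R(\phi_0)}2
+\frac{A\{\cL(\widehat\phi_j)+\cL(\phi_0)+x\}}n .
\]
Thus $R(\widehat\phi_j)\le3R(\phi_0)+4A\cL(\phi_0)/n+2Ax/n$. Integrating the
tail bound over $x>0$ proves the lemma.
\end{proof}

\subsection{Allocating complexity to the bands}

For $N\ge1$, we apply Theorem~\ref{thm:stability} with
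$\eta_i=N^{-\beta_i/t_i}$. Then $\zeta_i=N^{-1/\kappa_i}$, which is read as
zero if node $i$ has no ancestor among the nodes. Put
\[
b=\min_i\frac{\beta_i-1}{t_i^\star}.
\]
The exponents $(\beta_i-1)/t_i$ and $(\beta_i-1)/\kappa_i$ are at least $b$. So
is $1/\kappa_i$, because it equals $\beta_l/t_l$ for some $l$. Hence
$\omega\le2N^{-b}$, and \eqref{eq:stability} becomes
\begin{equation}
\label{eq:E}
\norm{\Delta_j(f-\widetilde f)}_\infty\lesssim
\cE(\lambda,N):=\sum_{i=1}^q\min\{\lambda^{\beta_i},\cE_i(\lambda,N)\},
\end{equation}
where
\[
\cE_i(\lambda,N)=\lambda N^{-(\beta_i-1)/t_i}
+\lambda^{\beta_i-1}N^{-1/\kappa_i}+\lambda^{\beta_i}N^{-b}.
\]

\begin{lemma}
\label{lem:balance}
Let $1\le k<\bmin$, $\nu\ge1$, and $\lambda_\star=\nu^{-r_k/(\bmin-k)}$. There
are numbers $N_j\in[1,\nu]$ such that
\[
\sum_{j\ge0:\ 2^{-j}\ge\lambda_\star}2^{jk}
\Bigl\{\cE(2^{-j},N_j)+\sqrt{N_j/\nu}\Bigr\}\lesssim\nu^{-r_k}.
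\]
They depend on the graph only through the set of triples
$(\beta_i,t_i,\kappa_i)$.
\end{lemma}

\begin{proof}
Write $r=r_k$ and $\lambda_i=\nu^{-r/(\beta_i-k)}$, so that
$\lambda_\star=\min_i\lambda_i$. Since $k\ge1$,
\[
\frac b{1+2b}=\min_i\frac{\beta_i-1}{2\beta_i-2+t_i^\star}>r.
\]
We can therefore fix $0<c\le\bmin-k$, independent of $\nu$, such that
\[
\bar r_i:=r\Bigl(1+\frac c{\beta_i-k}\Bigr)\le\frac b{1+2b}
\qquad\text{for every }i.
\]
For $\lambda\in[\lambda_i,1]$, define
\[
\epsilon_i(\lambda)=\nu^{-r}\lambda^k(\lambda_i/\lambda)^c,\qquad
M_i(\lambda)=\nu\,\epsilon_i(\lambda)^2\le\nu .
\]
We claim that $M_i(\lambda)\ge1$ and that each of the three terms of
$\cE_i(\lambda,M_i(\lambda))$ is at most $\epsilon_i(\lambda)$. Each of these
inequalities compares two constant multiples of powers of $\lambda$. It is
therefore enough to check them at $\lambda=\lambda_i$ and $\lambda=1$.

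At $\lambda=\lambda_i$, we have $\epsilon_i=\lambda_i^{\beta_i}$. The
definition of $r$ gives $\nu\lambda_i^{2\beta_i+t_i^\star}\ge1$, so
$M_i\ge\lambda_i^{-t_i^\star}\ge1$. Since $t_i^\star$ is at least $t_i$ and
$\kappa_i$, we get $M_i^{-1/t_i}\le\lambda_i$ and
$M_i^{-1/\kappa_i}\le\lambda_i$. All three terms are therefore at most
$\lambda_i^{\beta_i}$.

At $\lambda=1$, we have $\epsilon_i=\nu^{-\bar r_i}$ and
$M_i=\nu^{1-2\bar r_i}\ge1$. Each of the three terms is at most
$M_i^{-b}=\nu^{-b(1-2\bar r_i)}$. This is at most $\nu^{-\bar r_i}$ by the
choice of $c$, which proves the claim.

Now let $\lambda=2^{-j}\ge\lambda_\star$, and set
$N_j=\max\{M_i(\lambda):\lambda_i\le\lambda\}$. If $\lambda_i\le\lambda$, then
$\cE_i(\lambda,N_j)\le3\epsilon_i(\lambda)$, because $\cE_i$ is nonincreasing
in $N$. If $\lambda_i>\lambda$, then
\[
\lambda^{\beta_i}=\nu^{-r}\lambda^k(\lambda/\lambda_i)^{\beta_i-k}
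\le\nu^{-r}\lambda^k(\lambda/\lambda_i)^c .
\]
Also, $\sqrt{N_j/\nu}=\max\{\epsilon_i(\lambda):\lambda_i\le\lambda\}$. Hence
\[
\lambda^{-k}\Bigl\{\cE(\lambda,N_j)+\sqrt{N_j/\nu}\Bigr\}
\le4\nu^{-r}\sum_{i=1}^q
\min\Bigl\{\frac\lambda{\lambda_i},\frac{\lambda_i}\lambda\Bigr\}^c .
\]
For each $i$, the sum of the last minimum over dyadic $\lambda$ is at most
$2/(1-2^{-c})$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}
\label{lem:lower}
There is a constant $K_0$, depending only on the indices $(t_i,\beta_i)$, with
the following property. If $K\ge K_0$, $1\le k<\bmin$, and node $l$ is free,
then in both models
\begin{align}
\cR_n(k)&\gtrsim n^{-2(\beta_l-k)/(2\beta_l+t_l)},
\label{eq:lower-shape}\\
\cR_n(k)&\gtrsim n^{-2(\beta_i-k)/(2\beta_i+t_l/\beta_l)}
\qquad\text{for every }i\succ l.
\label{eq:lower-phase}
\end{align}
\end{lemma}

\begin{proof}
The minimax risk is nonincreasing in $n$, so we may assume that $n$ is large.
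Write $t=t_l$.

\paragraph{Step 1: routing.}
Fix $\iota\in C_c^\infty(\bR)$ with $\iota(y)=y$ on $[-5,5]$. We say that a
node \emph{copies} a parent if its component is $\iota$ applied to that
argument. Let every node on the $t$ disjoint paths leading to the parents of
$l$ copy its predecessor. After relabeling the inputs, this gives
$h_l(x)=\bar x:=(x_1,\ldots,x_t)$. Choose also a path from $l$ to $q$, passing
through $i$ in the case of \eqref{eq:lower-phase}. It is disjoint from the
earlier paths because the graph is acyclic. Unless specified below, the nodes
after $l$ on this path copy their predecessors. All nodes off these paths have
the zero component.

Fix $\psi\in C_c^\infty((0,1)^t)$ with $0\le\psi\le\pi$ and $\psi=\pi$ on
$[1/4,3/4]^t$. For an integer $M\ge1$ and a binary vector $\theta$ indexed by
$a\in\{0,\ldots,M-1\}^t$, put
\[
\Psi_\theta(y)=\sum_a\theta_a\psi(My-a).
\]
The summands have disjoint supports, so
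$\norm{D^\alpha\Psi_\theta}_\infty\lesssim M^{|\alpha|}$ and
$\norm{M^{-\beta_l}\Psi_\theta}_{\cH^{\beta_l}}\lesssim1$. Let $C_a$ be the set
of $x\in[0,1]^d$ with $M\bar x-a\in(0,1)^t$. It has volume $M^{-t}$.

\paragraph{Step 2: reduction to testing.}
In both models, the laws of the samples under $f,f'\in\cG(K)$ satisfy
\begin{equation}
\label{eq:kl}
\KL(\bP_f\|\bP_{f'})\lesssim n\norm{f-f'}_2^2.
\end{equation}
In model (R), the divergence equals $(n/2)\int(f-f')^2p_X$. In model (G),
Taylor's formula for $s\mapsto\log\int e^{f+s(f'-f)}$ gives
\[
\KL(p_f\|p_{f'})
=\int_0^1(1-s)\operatorname{Var}_{p_{f+s(f'-f)}}(f'-f)\dd s
\le\tfrac12e^{2K}\norm{f-f'}_2^2 .
\]
Consider a family $f_\theta\in\cG(K)$ whose restriction to $C_a$ depends only
on $\theta_a$. Suppose that, whenever $\theta$ and $\theta'$ differ only in
coordinate $a$,
\begin{equation}
\label{eq:assouad-conditions}
n\norm{f_\theta-f_{\theta'}}_2^2\lesssim1,\qquad
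\int_{C_a}|\partial_1^kf_\theta-\partial_1^kf_{\theta'}|^2\ge\delta^2M^{-t}.
\end{equation}
Given an estimate $\widehat D$ of $\partial_1^kf$, let $\widehat\theta_a$
select the closer of the two possible derivatives in $L^2(C_a)$. By the
triangle inequality,
\[
\norm{\widehat D-\partial_1^kf_\theta}_2^2
\ge\tfrac14\delta^2M^{-t}\,\#\{a:\widehat\theta_a\ne\theta_a\}.
\]
By \eqref{eq:kl} and Lemma~\ref{lem:aux-assouad}, it follows that
$\cR_n(k)\gtrsim\delta^2$.

\paragraph{Step 3: unknown shape.}
Take $g_l=M^{-\beta_l}\Psi_\theta$ with $M=\lceil n^{1/(2\beta_l+t)}\rceil$.
Then $f_\theta(x)=M^{-\beta_l}\Psi_\theta(\bar x)$. Changing one bit changes
$f_\theta$ by $O(M^{-2\beta_l-t})=O(1/n)$ in squared norm. Since
$\partial_1^k\psi$ is not identically zero, \eqref{eq:assouad-conditions} holds
with $\delta\asymp M^{-(\beta_l-k)}$. This proves \eqref{eq:lower-shape}, which
is the bound of \citet{stone1982} for node $l$.

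\paragraph{Step 4: unknown phase.}
Put $M=\lceil n^{1/(2\beta_i\beta_l+t)}\rceil$ and $\lambda=M^{-\beta_l}$. Take
\[
g_l(y)=\iota(y_1)+\lambda\Psi_\theta(y),
\]
and let node $i$ apply $y\mapsto\lambda^{\beta_i}\sin(y/\lambda)$ to its
predecessor on the chosen path. The H\"older norms of all components, here and
in Step 3, are bounded independently of $M$ and $\theta$. This bound defines
$K_0$. All copied values lie in $[-1,1+\pi]\subset[-5,5]$. Hence
\[
f_\theta(x)=\lambda^{\beta_i}\sin\{x_1/\lambda+\Psi_\theta(\bar x)\}.
\]
Changing bit $a$ affects only $C_a$, so
\[
n\norm{f_\theta-f_{\theta'}}_2^2\le4n\lambda^{2\beta_i}M^{-t}
=4nM^{-2\beta_i\beta_l-t}\le4 .
\]
On the central part of $C_a$, where $M\bar x-a\in[1/4,3/4]^t$, we have
$\Psi_\theta(\bar x)=\pi\theta_a$ and therefore
\[
\partial_1^kf_\theta(x)
=(-1)^{\theta_a}\lambda^{\beta_i-k}\sin(x_1/\lambda+k\pi/2).
\]
This part has volume $(2M)^{-t}$, and $x_1$ ranges over an interval of length
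$1/(2M)$. The mean of the squared sine over such an interval is at least
$1/2-M\lambda$. Since $M\lambda=M^{1-\beta_l}\to0$, the mean is at least $1/4$
for large $n$. Thus \eqref{eq:assouad-conditions} holds with
$\delta^2=2^{-t}\lambda^{2(\beta_i-k)}$. Finally,
$\lambda\asymp n^{-1/(2\beta_i+t/\beta_l)}$, which proves
\eqref{eq:lower-phase}.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Consider first a weighted sample for $u\in\cG(K)$, and let $N\ge1$. By
Lemma~\ref{lem:aux-entropy}, the ball
$\{g:\norm g_{\cH^{\beta_i}}\le K\}$ has a subset of cardinality $e^{O(N)}$
that approximates every member to within $N^{-\beta_i/t_i}$ on $I^{t_i}$. Let
$\cD_N$ consist of the zero element and all compositions of elements of these
subsets. Take $B=K$, and give each nonzero element the weight
$\log|\cD_N|\lesssim N$. Then \eqref{eq:kraft} holds. By \eqref{eq:E}, some
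$\phi\in\cD_N$ satisfies
$\norm{\Delta_j(\phi-u)}_\infty\lesssim\cE(2^{-j},N)$.

Apply Lemma~\ref{lem:balance} with $\nu=n$. Let $J$ be the largest $j$ with
$2^{-j}\ge\lambda_\star$, and fit band $j$ over $\cD_{N_j}$. The sum in
\eqref{eq:overview} is then $O(n^{-r_k})$. The truncation term is at most
$(2\lambda_\star)^{\bmin-k}\lesssim n^{-r_k}$. Hence
\begin{equation}
\label{eq:all-orders}
\bE\norm{D^\alpha\widehat u-D^\alpha u}_2^2\lesssim n^{-2r_k}
\qquad(|\alpha|\le k).
\end{equation}
In model (R), $u=f$, and the upper bound follows.

In model (G), apply \eqref{eq:all-orders} to $u=p_f\in\cG(K_1)$. For
$|\alpha|=k$, $D^\alpha f=D^\alpha\log u$ is a fixed polynomial in $1/u$ and
the derivatives of $u$ of orders one to $k$. The vector
$(D^\gamma u(x))_{|\gamma|\le k}$ lies in a known compact box on which the
coordinate $u$ is at least $e^{-2K}$. The expression for $D^\alpha f$ is
Lipschitz on this box. Clip the estimates to the box and substitute them.
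Clipping does not increase any error, so the upper bound follows again.

Under Assumption~\ref{ass:free}, Lemma~\ref{lem:lower} applies to every node.
The largest of the bounds \eqref{eq:lower-shape} and \eqref{eq:lower-phase} is
$n^{-2r_k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layered}]
There are finitely many wirings. In each, delete the nodes with no path to the
output. Every layer retains a node, and every retained node has ancestors in
all earlier layers. Thus all wirings have the same set of triples
$(\beta_i,t_i,\kappa_i)$, and hence the same $J$ and $N_j$. Taking the union of
their dictionaries adds a constant to $\log|\cD_N|$, so the preceding proof
gives the upper bound.

For the lower bound, fix a layer $l$. Since $t_l\le\min\{d_0,\ldots,d_l\}$,
some wiring carries $t_l$ inputs along disjoint paths to the parents of one
node of layer $l$, and connects that node to the output. The node is free and
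has a descendant in every later layer. Apply Lemma~\ref{lem:lower} to it, and
maximize over $l$.
\end{proof}

\section{Proofs for Adaptive Neural Estimation}
\label{app:neural}

\begin{lemma}
\label{lem:network}
Let $u\in\cG(K)$ with $\norm u_\infty\le B-1$, let $1\le N\le n$, and put
$\kappa=\max_it_i/\beta_i$. The neural dictionary contains an element $\phi$
with $\cL(\phi)\lesssim N\log n$ such that, for every $j\ge0$,
\[
\norm{\Delta_j(\phi-u)}_\infty\lesssim\cE(2^{-j},N)+\frac1n,\qquad
\norm{\phi-u}_\infty\lesssim N^{-1/\kappa}+\frac1n .
\]
\end{lemma}

\begin{proof}
Fix a component $g$ with $t$ arguments and smoothness $\beta$. Let
$M=\lceil C_0N^{1/t}\rceil$ and $\rho=1/M$, where $C_0\ge2$ is a constant. The
mollified function $g_\rho$ satisfies
\[
\norm{g-g_\rho}_\infty\lesssim\rho^\beta,\qquad
\norm{g_\rho}_{\cH^\beta}\lesssim1,\qquad
\norm{g_\rho}_{\cH^{m+1}}\lesssim\rho^{\beta-m-1}.
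\]
For the last bound, move $\underline\beta$ derivatives onto $g$ and the rest
onto the kernel. Rescale $I^t$ to the unit cube, divide $g_\rho$ by a constant
multiple of $\rho^{\beta-m-1}$, and apply Lemma~\ref{lem:aux-sigmoid} with
smoothness $m+1\ge3$. After undoing both scalings, we obtain a network
$\widetilde g$ such that, on $I^t$,
\[
\norm{D^\alpha(\widetilde g-g_\rho)}_\infty\lesssim\rho^{\beta-|\alpha|}
\qquad(|\alpha|\le m).
\]
Since $\underline\beta+1\le m$, the increments of the derivatives of order
$\underline\beta$ of $\widetilde g-g_\rho$ are at most a constant times
\[
\min\{\rho^{\beta-\underline\beta},\
\rho^{\beta-\underline\beta-1}|y-y'|\}\le|y-y'|^{\beta-\underline\beta}.
\]
Hence $\norm{\widetilde g}_{\cH^\beta}\lesssim1$ and
$\norm{\widetilde g-g}_\infty\lesssim C_0^{-\beta}N^{-\beta/t}$ on $I^t$, with
constants independent of $C_0$.

Do this for every node, and let $\widetilde u$ be the composition of the
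networks. Choose $C_0$ so large that the error at node $i$ is at most
$N^{-\beta_i/t_i}$. Then \eqref{eq:E} gives
$\norm{\Delta_j(\widetilde u-u)}_\infty\lesssim\cE(2^{-j},N)$. Since the $g_i$
are Lipschitz, induction along the graph gives
$\norm{\widetilde u-u}_\infty\lesssim C_0^{-1}N^{-1/\kappa}$. Increase $C_0$ so
that this error is at most $1/2$.

The function $\widetilde u$ is a sigmoid network, with one identity unit for
the output of each node. It has depth $O(1)$, size $O(N)$, and parameters
bounded by $n^{O(1)}$. Induction over the depth shows that all unit values on
$[0,1]^d$ are bounded by $n^{O(1)}$. It also shows that changing each parameter
by at most $\delta\le1$ changes the output by at most $n^{O(1)}\delta$. We may
therefore round the parameters to $O(\log n)$ binary digits while changing the
output by at most $1/(2n)$. Call the rounded network $\phi$. Since
$\norm{\phi-u}_\infty\le1$, clipping to $[-B,B]$ has no effect. The
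description of $\phi$ consists of $O(N)$ integers of size $n^{O(1)}$, so
$\cL(\phi)\lesssim N\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neural}]
Apply Lemma~\ref{lem:balance} with $\nu=n/\log n$, and bound the terms of
\eqref{eq:overview} in three groups.

If $2^{-j}\ge\lambda_\star$, use the network of Lemma~\ref{lem:network} with
$N=N_j$. The infimum in \eqref{eq:overview} is at most a constant times
$\cE(2^{-j},N_j)+\sqrt{N_j/\nu}$. By Lemma~\ref{lem:balance}, these bands
contribute $O(\nu^{-r_k})$.

If $2^{-j}<\lambda_\star$, use the zero element. By
Lemma~\ref{lem:reconstruction} and $\Sigma\le n^{-2m}$, the infimum is at most
a constant times $2^{-j\bmin}+n^{-m-1/2}$. Since $2^J\le2n$, $k<m$, and
$r_k<1/2$, these bands contribute at most a constant times
\[
\lambda_\star^{\bmin-k}+n^{k-m-1/2}\lesssim\nu^{-r_k}.
\]

The truncation term is at most $n^{-(\bmin-k)}\le\nu^{-r_k}$, because
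$r_k\le\bmin-k$. This proves the first bound.

For the second, take $N=\nu^{\kappa/(2+\kappa)}$ in every band and use the
supremum-norm bound of Lemma~\ref{lem:network}. Since $r_0=1/(2+\kappa)$,
Lemma~\ref{lem:oracle} gives
$\bE\norm{\Delta_j(\widehat\phi_j-u)}_2^2\lesssim\nu^{-2r_0}$. The bands are
orthogonal, there are $O(\log n)$ of them, and
$\norm{u-\Pi_Ju}_2^2\lesssim n^{-2}$. Summing completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Put $u=p_f\in\cG(K_1)$ and $\bar u=\max\{\widehat u,e^{-2K}\}$. Since
$u\ge e^{-2K}$, we have $|\bar u-u|\le|\widehat u-u|$. Moreover,
\[
\widehat s-\nabla f
=\frac{(\nabla\widehat u-\nabla u)+(u-\bar u)\nabla f}{\bar u},
\]
and $\nabla f$ is uniformly bounded. Theorem~\ref{thm:neural} with $k=1$ gives
the upper bound. Because $e^{-2K}\le p_f\le e^{2K}$, the Fisher divergence is
comparable to the squared $L^2$ error. The last assertion therefore follows
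from Theorem~\ref{thm:minimax}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
The weights $W=1$ and $W=Y$ give weighted samples for $p_X$ and for $u=fp_X$,
respectively. Join the graphs of $f$ and $p_X$ by a new output node that
multiplies their outputs, using a smooth cutoff outside $[-K,K]^2$. The old
nodes keep their effective dimensions. The new node may be assigned any
smoothness $\beta$, and its exponent $(\beta-1)/(2\beta+t^\star)$ tends to
$1/2$ as $\beta\to\infty$. Choose $\beta$ so that this exponent is at least
$\min\{r_1,r_1'\}$, and let $m$ exceed all the smoothness indices. With
$B\ge K^2+1$, Theorem~\ref{thm:neural} gives estimates $\widehat p$ and
$\widehat u$ whose values and gradients have the stated risk.

Put $\bar p=\max\{\widehat p,p_0\}$, and let $\widehat f$ be $\widehat u/\bar p$
clipped to $[-K,K]$. Then
$|\widehat f-f|\lesssim|\widehat u-u|+|\widehat p-p_X|$. Define
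$\widehat G=(\nabla\widehat u-\widehat f\,\nabla\widehat p)/\bar p$. Using
$\nabla u=p_X\nabla f+f\nabla p_X$, we obtain
\[
\bar p\,(\widehat G-\nabla f)
=(\nabla\widehat u-\nabla u)-\widehat f\,(\nabla\widehat p-\nabla p_X)
-(\widehat f-f)\nabla p_X+(p_X-\bar p)\nabla f .
\]
Each term on the right is one of the errors above times a bounded factor, and
$\bar p\ge p_0$.
\end{proof}

\section{Auxiliary Results}
\label{app:auxiliary}

\begin{lemma}[Entropy of H\"older balls: Theorem 2.7.1 of \citet{vaart1996}]
\label{lem:aux-entropy}
Let $\beta,K>0$, and let $Q$ be a cube in $\bR^t$. For $0<\eta\le1$, any set of
functions on $Q$ with $\cH^\beta$ norm at most $K$ has an $\eta$-net in the
supremum norm with at most $\exp(C\eta^{-t/\beta})$ elements. The constant $C$
depends only on $(\beta,t,K,Q)$.
\end{lemma}

The net may be taken inside the set: cover at radius $\eta/2$ and choose one
member from each ball that meets the set.

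\begin{lemma}[Bernstein's inequality: Theorem 2.10 of \citet{boucheron2013}]
\label{lem:aux-bernstein}
Let $T_1,\ldots,T_n$ be independent real random variables with
$\sum_s\bE|T_s|^p\le\frac{p!}2vc^{p-2}$ for all integers $p\ge2$. Then, for
every $y>0$,
\[
\bP\Bigl\{\sum_s(T_s-\bE T_s)>\sqrt{2vy}+cy\Bigr\}\le e^{-y}.
\]
\end{lemma}

\begin{lemma}[Assouad's lemma: Theorem 2.12 of \citet{tsybakov2009}]
\label{lem:aux-assouad}
Let $\bP_\theta$, $\theta\in\{0,1\}^T$, be probability measures with
$\KL(\bP_\theta\|\bP_{\theta'})\le a$ whenever $\theta$ and $\theta'$ differ in
one coordinate. Then every estimator $\widehat\theta$ satisfies
\[
\max_\theta\bE_\theta\,\#\{s:\widehat\theta_s\ne\theta_s\}\ge\frac T4e^{-a}.
\]
\end{lemma}

\begin{lemma}[Simultaneous approximation: Lemma D.3 of \citet{huang2026}]
\label{lem:aux-sigmoid}
Let $\gamma>2$ and $t\ge1$. There are constants $C$, $c_0$, and $D_0$,
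depending only on $(\gamma,t)$, with the following property. For every $g$ on
$[0,1]^t$ with $\norm g_{\cH^\gamma}\le1$ and every integer $M\ge2$, there is a
sigmoid network $\widetilde g$ of depth at most $D_0$ and size at most $CM^t$,
with parameters bounded by $CM^{c_0}$, such that
\[
\norm{D^\alpha(\widetilde g-g)}_\infty\le CM^{-(\gamma-|\alpha|)}
\qquad(|\alpha|\le\lceil\gamma\rceil-1).
\]
\end{lemma}

\end{document}
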